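# Weighted Streaming Quantiles with Smaller Space and Optimal Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ivkin, Liberty, Lang, Karnin and Braverman showed that all quantiles of a weighted stream can be approximated in $O(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$ space with $O(\log\frac1\varepsilon)$ worst-case update time. We reduce the space to $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ for arbitrary positive weights. The update time is unchanged, and each update makes only $\log_2\frac1\varepsilon+O(1)$ comparisons.

We also determine how much time additional memory can save. For failure probability $\delta\le\varepsilon$ and any memory $s\ge\frac C\varepsilon\log\log\frac1\delta$, where $C$ is an absolute constant, the optimal worst-case number of comparisons per update is
$$\log_2\min\Big\{\frac1\varepsilon,\;2+\frac{\ln(1/\delta)}{\varepsilon^2s}\Big\}\pm O(1).$$
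When items are machine words, the update time drops to $O(\log\log\frac1\varepsilon)$ in the smaller space, and to a constant in space $O(\varepsilon^{-1-\gamma})$ for any fixed $\gamma>0$.

## 1 Introduction

A quantile sketch is often updated once for every packet, request or training example, so its update time matters as much as its size. In applications such as boosted decision trees, the items also carry weights of very different magnitudes.

The input is a stream of updates $(x_i,w_i)$, where the items $x_i$ come from a totally ordered set and $w_i>0$. Let $W$ be the total weight, and let the rank $R(q)$ be the weight of the items that are at most $q$. Fix $0<\varepsilon,\delta\le\frac12$. A sketch is *correct* if it estimates $R(q)$ within $\varepsilon W$ for all $q$ simultaneously. An *$(\varepsilon,\delta)$-sketch* is correct with probability at least $1-\delta$ on every fixed stream. It is told neither the length nor $W$, so the guarantee applies to each fixed prefix.

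A word holds an item or a number. Arithmetic on numbers, including rounding and integer logarithms, takes unit time, as does a uniform random draw. Except in Section 6, items can only be stored and compared. A *comparison* always means a comparison of two items, and $\log$ is to base 2.

For $n$ unit-weight items, Greenwald and Khanna [7] gave a deterministic sketch (GK) of size $O(\frac1\varepsilon\log\varepsilon n)$. Cormode and Veselý [4] proved this optimal among deterministic comparison-based sketches. Following Manku et al. [15], Agarwal et al. [1] and Felber and Ostrovsky [5], Karnin, Lang and Liberty [13] obtained a randomized sketch (KLL) of size $O(\frac1\varepsilon\log\log\frac1{\varepsilon\delta})$. Both sketches can treat an integer weight as repeated copies, at a cost in time proportional to the weight.

Ivkin et al. [12, Theorem 4.3] removed this cost. Their weighted sketch succeeds with high probability, uses $O(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$ space, and has worst-case update time $O(\log\frac1\varepsilon)$. Assadi et al. [2] and Gribelyuk et al. [8] later gave deterministic weighted versions of GK, whose space and time grow with the stream. Outside the comparison model, Gupta, Singhal and Wu [9] reached $O(1/\varepsilon)$ words for unit-weight integer streams, with $O(\log\frac1\varepsilon)$ amortized time under mild assumptions. We are not aware of an earlier tight trade-off between space and update time.

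The present paper improves the theorem of [12] and finds this trade-off. For memory $s$, it is governed by
$$\beta=\min\Big\{\frac1\varepsilon,\;2+\frac{L}{\varepsilon^2s}\Big\},\qquad L=\ln\frac1\delta .$$
Let $s\ge\frac C\varepsilon\log\log\frac1{\varepsilon\delta}$. Theorems 4.2 and 5.3 show that the optimal worst-case number of comparisons per update is $\log\beta\pm O(1)$ when $\delta\le1/\beta$, and in particular when $\delta\le\varepsilon$. For every $\delta\le\frac12$ it is $\log\beta\pm O(1+\log\log\beta)$. The table shows several cases, with $\delta=\varepsilon$ and fixed $0<\gamma\le1$.

| Sketch | Space, up to a constant | Worst-case update |
|---|---|---|
| Ivkin et al. [12] | $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ | $O(\log\frac1\varepsilon)$ time |
| Theorem 4.2 | $\varepsilon^{-1}\log\log(1/\varepsilon)$ | $O(\log\frac1\varepsilon)$ time, $\log\frac1\varepsilon+O(1)$ comparisons |
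| Theorem 4.2 | $\varepsilon^{-1-\gamma}\log(1/\varepsilon)$ | $(1-\gamma)\log\frac1\varepsilon+O(1)$ comparisons |
| Theorem 6.1 (words) | $\varepsilon^{-1}\log\log(1/\varepsilon)$ | $O(\log\log\frac1\varepsilon)$ time |
| Theorem 6.1 (words) | $\varepsilon^{-1-\gamma}$ | $O(1)$ time |

## 2 A unified view of compactors and samplers

We describe the earlier randomized tools through one operation, systematic sampling [14]. Let $A$ be a sorted weighted list of total weight $w=w(A)$. Lay its items out on $(0,w]$ as consecutive half-open intervals whose lengths are their weights. The operation $\mathrm{Prune}_r(A)$ draws $u$ uniformly from $(0,w/r]$. It returns the items covering the points $u+iw/r$ for $0\le i<r$, each with weight $w/r$. Repetitions are allowed, and an empty list stays empty.

The output is sorted, has total weight $w$, and takes $O(|A|+r)$ time to compute. Each rank is rounded to an adjacent multiple of $w/r$ without bias. Thus the error at any query has mean zero and magnitude at most $w/r$.

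The randomized compactor of [1, 13] is the case of equal weights and $r=|A|/2$. A reservoir sampler is the case $r=1$. KLL passes items through a sampler, then through compactors of geometrically increasing capacities, and finally into GK. We follow this outline with whole lists in place of single items. All randomized errors will be bounded by the following consequence of standard chaining.

**Lemma 2.1.** *Apply $\mathrm{Prune}_r$ independently to fixed lists of weights $w_1,w_2,\dots$, and put $\sigma=\frac1r(\sum_iw_i^2)^{1/2}$. With probability at least $1-\eta$, the total rank error is $O(\sigma\sqrt{\ln(2r/\eta)})$ at all queries simultaneously.*

All proofs appear in Appendix A.

## 3 Our contribution

We build the sketch from three components. They use powers of two $b\le k\le B$ and $N\ge2$, chosen in Section 4. A *block* is a sorted list of $k$ items of equal weight. To count time and comparisons together, we call a constant number of instructions containing at most one comparison a *tick*.

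### 3.1 Sorting only short runs

The implementation in [12, Section 6] keeps its upper levels sorted, so only the lowest buffer needs sorting. We sort only short runs within that buffer. The errors made by pruning different runs then average out, much as in the distributed protocols of Huang et al. [11].

Consider a *batch* of $B$ updates with total weight $W_B$. We reduce it to a block as follows.

1. Lay the updates out on $(0,W_B]$ in arrival order. Cut after every $b$-th update and at every multiple of $bW_B/B$. A cut inside an update splits its weight between two copies of the item. Pad with empty runs to obtain $2B/b$ runs.
2. Merge-sort each run, and make the runs the leaves of a complete binary tree.
3. At each node of height $j\ge1$, merge the lists of its children and prune to $r_j=b\,2^{\lceil2j/3\rceil}$ items.
4. Apply $\mathrm{Prune}_k$ to the root's list.

The sizes $r_j$ grow more slowly than $2^j$, which makes the merging cost linear. They grow faster than $2^{j/2}$, which makes the errors summable.

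**Lemma 3.1.** *One reduction takes $B(\log b+O(1))$ ticks and $O(B)$ words. Over any fixed sequence of batches of total weight at most $W$, the maximum total rank error is always at most $W/k+2W/b$. With probability at least $1-\delta/2$, it is at most*
$$\frac Wk+O\Big(W\sqrt{\frac{\ln(2b/\delta)}{Bb}}\Big).$$

### 3.2 Inserting heavy blocks into GK

Fix a weight unit $V>0$, and in this subsection rescale so that $V=1$. We need a version of GK that absorbs a block in linear time. The bands, deletion rule and counting argument are adapted from [7] and [2]. We prove the precise version needed here.

The *GK list* is a sorted list of entries with an integer clock $t$, initially zero. An entry $y$ has an item, a weight $g(y)$ and a birth time $\tau(y)$. Its *band* is the least integer $\alpha\ge0$ such that
$$\lfloor t/2^\alpha\rfloor-\lfloor\tau(y)/2^\alpha\rfloor\le1.$$
The segment $\mathrm{seg}(y)$ consists of $y$ and the maximal run of entries immediately before $y$ whose bands are strictly smaller than that of $y$.

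To insert a block of weight $w$, merge its items into the list with birth time $t$, and advance $t$ by $\lceil w\rceil$. Then apply the following rule until it no longer applies. If $z$ is the successor of $y$, and
$$\mathrm{band}(y)\le\mathrm{band}(z),\qquad g(\mathrm{seg}(y))+g(z)\le\frac{t-\tau(z)}k,\tag{1}$$
then delete $\mathrm{seg}(y)$ and add its weight to $z$.

**Lemma 3.2.** *Suppose each inserted block weighs more than $V$, and together they weigh at most $NV$. Then the GK list has rank error at most $2NV/k$, uses $O(k\log N)$ words, and takes $O(k\log N)$ time per block.*

### 3.3 Collecting light blocks

Lighter blocks are combined until they are heavy enough for the GK list. For $0\le j<2\log k$, level $j$ holds at most one list. This list has weight in $(V2^{-j-1},V2^{-j}]$ and contains $k_j=k2^{-\lfloor j/3\rfloor}$ items. A sampler $S$ holding at most one item collects the blocks too light for any level. Below, $\cup$ denotes merging of sorted lists.

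**Algorithm 1: Placing a list**
```
Place(A):
  if w(A) > V then insert Prune_k(A) into the GK list
  else if w(A) ≤ V/k² then
      S ← Prune_1(S ∪ A)
      if w(S) > V/k² then take S out of the sampler and Place it
  else
      find j with V·2^(-j-1) < w(A) ≤ V·2^(-j)
      A ← Prune_{k_j}(A)
      if level j is empty then store A there
      else take the list A' out of level j;  Place(A ∪ A')
```

## 4 The weighted sketch

### 4.1 Handling unbounded weights

We divide the sequence of blocks into epochs. A single block, the *archive*, summarizes all earlier epochs. Its weight is $U$. Initially the archive is empty and $U=0$.

**Algorithm 2: Inserting a block**
```
Insert(A):
  if w(A) + (weight of the blocks placed in this epoch) ≤ U then Place(A)
  else
      merge the sampler, the levels (smallest first), the GK list,
          the archive and A into one list D
      archive ← Prune_k(D);  U ← w(D);  V ← U/N
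      clear everything else and begin a new epoch
```

**Lemma 4.1.** *Let $N\ge\ln(k/\delta)$. Algorithm 2 uses $O(k\log N)$ words and $O(k\log N)$ worst-case time per block. On any fixed sequence of blocks of total weight at most $W$, its maximum rank error is $O(W/k)$ with probability at least $1-\delta/2$.*

### 4.2 Spreading the work

An update is appended to the current batch. While this batch fills, we reduce the preceding batch to a block and insert it into a copy of the structure of Algorithm 2. The ticks of this computation are divided evenly among the $B$ updates. The copy replaces the original exactly when the current batch becomes full.

A query uses the original structure together with the at most two raw batches it does not yet include. These form a weighted set of stream items of total weight $W$. A scan answers a rank query, and weighted selection answers a quantile query.

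**Theorem 4.2.** *There is an absolute constant $C$ such that, for every $s\ge\frac C\varepsilon\log\log\frac1{\varepsilon\delta}$, this construction gives an $(\varepsilon,\delta)$-sketch for arbitrary positive weights using at most $s$ words. Every update takes $O(\log\beta)$ time and makes at most*
$$\min\Big\{\log\frac1\varepsilon,\ \log\beta+\log\Big(1+\frac{\ln\beta}{L}\Big)\Big\}+O(1)$$
*comparisons. For $\delta\le1/\beta$ this is $\log\beta+O(1)$. A query takes $O(s)$ time.*

## 5 A matching lower bound

The lower bound allows a more powerful sketch. It may hold $s$ items between updates and compare the held items and the arriving item in any way. All other memory and computation are free. A query may make any number of comparisons among $q$ and the held items.

This also covers sketches that answer quantile queries. If $x_\phi$ is the reported $\varepsilon$-approximate $\phi$-quantile, then $W\sup\{\phi:x_\phi\le q\}$, with $\sup\emptyset=0$, estimates $R(q)$ within $\varepsilon W$.

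Fix the weights, and draw $x_1,\dots,x_n$ independently and uniformly from $[0,1)$. Let $T$ be the total number of comparisons made by the updates. Define the *gap* of item $i$ by
$$y_i=x_i-\max\big(\{0\}\cup\{x_j:\text{an update compared $x_j$ with $x_i$ and found }x_j<x_i\}\big).$$
This is a version of Stanley's transfer map for order polytopes [17]. Our first lemma says that making most gaps small requires many comparisons.

**Lemma 5.1.** *Let $\mu\ge2$. Let $Y$ count the pairs $(i,j)$ with $0\le j<\lceil\log\mu\rceil$ and $y_i>2^j/\mu$. Then*
$$\mathbb E\big[2^{\,n\log\mu-2n-2Y-T}\big]\le1 .$$

The second says that a correct sketch cannot discard many items with large gaps. Such items can move independently without changing anything the sketch has seen.

**Lemma 5.2.** *Fix a prefix of total weight $W$ and a set $I$ of its positions with a common weight $w$. Let $0<\lambda<1$ and $\Delta\ge\max\{1,\varepsilon W/w\}$. Let $Z$ count the $i\in I$ that are not held at the end of the prefix and have $y_i>\lambda$. For every $(\varepsilon,\delta)$-sketch and every $M>0$:*

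*(a) $\Pr[Z\ge4M/\lambda\text{ and the sketch is correct on the prefix}]\le10\Delta/\sqrt M$.*

*(b) If $M\ge512(\Delta+\Delta^2/L)$, then $\Pr[Z\ge4M/\lambda]\le60\sqrt\delta$.*

We combine these lemmas on a stream whose weights double every $s$ updates.

**Theorem 5.3.** *Consider a comparison-based $(\varepsilon,\delta)$-sketch holding at most $s$ items, where $s\ge1/\varepsilon$ is an integer.*

*(a) For every integer $P\ge\log\beta$, there is a stream of $n=Ps$ updates with weights in $\{1,2,4,\dots,2^{P-1}\}$ on which*
$$\mathbb E[T]/n\ge\log\beta-O(1+\sqrt\delta\log\beta).$$
*For $\delta\le1/\beta$ this is $\log\beta-O(1)$.*

*(b) If $\beta_0=1/(\varepsilon^2s)\ge2$, then even for unit weights the worst-case number of comparisons per update is at least $\log\beta_0-\log\log\beta_0-O(1)$.*

*(c) For every $\delta\le\frac12$, the worst-case number of comparisons per update is at least $\log\beta-2\log\log\beta-O(1)$.*

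Part (a) holds for arbitrarily long streams. Thus, for $\delta\le1/\beta$, Theorem 4.2 is optimal up to an additive constant even against expected amortized bounds.

## 6 A faster implementation for machine words

Suppose the items are word-size integers. Floating-point numbers can be mapped to these in an order-preserving way. Suppose also that the weights are positive integers, and that $W$, $s$ and $\lceil L\rceil$ each fit in a word. We use a word RAM with multiplication, division and unit-time uniform random integers from a given range.

Han and Thorup [10] proved that $m$ distinct word-size integers can be split into sets $X_1<X_2<\cdots$, each of size at most $\sqrt m$, deterministically in $O(m)$ time and space. A few rounds of splitting can replace Section 3.1. The rest of our sketch already costs $O(1)$ time per update.

**Theorem 6.1.** *In this model, for every $s\ge\frac C\varepsilon\log\log\frac1{\varepsilon\delta}$, there is a weighted $(\varepsilon,\delta)$-sketch using $O(s)$ words with worst-case update time*
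$$O\Big(\log\Big(2+\frac{\log(1/\varepsilon)}{\log(\varepsilon s)}\Big)\Big).$$

## 7 Conclusion

Arbitrary weights can be handled within the space bound of unit-weight KLL, using $\log\frac1\varepsilon+O(1)$ comparisons per update. For $\delta\le\varepsilon$, we determined the optimal number of comparisons up to an additive constant at this and every larger memory size. For constant $\delta$, an additive gap of $O(\log\log\beta)$ remains. We have not optimized the constants, and we make no claim about merging two sketches.

## Appendix A: Missing proofs

We use four standard facts. The first three are in [3, 16] and the last is in [6]. The $\xi_i$ are independent uniform signs.

- **Bounded differences.** Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then it exceeds its mean by $a$ with probability at most $\exp(-2a^2/\sum c_i^2)$.
- **Symmetrization.** Independent mean-zero processes satisfy $\mathbb E\max_q|\sum_i X_i(q)|\le2\,\mathbb E\max_q|\sum_i\xi_iX_i(q)|$.
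- **Dudley's bound.** Let $K$ be a finite set of vectors of norm at most $\sigma$ that can be covered by $\mathcal N(\rho)$ balls of radius $\rho$. Then $\mathbb E\max_{v\in K}|\sum_i\xi_iv_i|=O\big(\int_0^\sigma\sqrt{\ln2\mathcal N(\rho)}\,d\rho\big)$.
- **Binomial tails.** For even $r$ and an integer $0\le d\le r/8$, we have $\Pr[\mathrm{Bin}(r,\frac12)\ge r/2+d]\ge\frac1{15}e^{-16d^2/r}$.

### Proof of Lemma 2.1

Let $R_i$ and $R_i'$ be the rank functions of list $i$ before and after pruning, and put $X_i=R_i'-R_i$. Only finitely many queries behave differently. Since $|X_i(q)|\le w_i/r$, the vector $X(q)=(X_i(q))_i$ has norm at most $\sigma$.

Fix the random offsets. The function
$$\Phi(q)=\sum_i\frac{2w_i}r\big(R_i(q)+R_i'(q)\big)$$
is nondecreasing, with values in $[0,4r\sigma^2]$. The difference $|X_i(q)-X_i(q')|$ is at most $2w_i/r$. It is also at most the change in $R_i+R_i'$ between $q$ and $q'$. Hence
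$$\|X(q)-X(q')\|^2\le|\Phi(q)-\Phi(q')|.$$
Grouping queries by $\lfloor\Phi(q)/\rho^2\rfloor$ gives $\mathcal N(\rho)\le1+4r\sigma^2/\rho^2$.

Symmetrization and Dudley's bound now give $\mathbb E\max_q|\sum_iX_i(q)|=O(\sigma\sqrt{\ln2r})$. Changing offset $i$ changes this maximum by at most $2w_i/r$. It therefore exceeds its mean by $\sigma\sqrt{2\ln(1/\eta)}$ with probability at most $\eta$. ∎

### Proof of Lemma 3.1

There are fewer than $B/b$ interior cuts of each kind. So there are at most $2B/b$ runs, containing at most $B+B/b$ items in total. Each run has at most $b$ items and weight at most $bW_B/B$.

Sorting takes $(B+B/b)\log b+O(B)=B\log b+O(B)$ ticks. Height $j$ has $2B/(b2^j)$ nodes, each costing $O(r_j)$. It thus takes $O(B2^{-j/3})$ ticks and words. The last prune costs $O(B)$. This proves the resource bounds.

Over all batches, Step 4 contributes error at most $W/k$. Height $j$ contributes at most $W/r_j$, and $\sum_{j\ge1}W/r_j\le2W/b$.

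For the probabilistic bound, condition on all offsets below height $j$, in all batches. The lists pruned at height $j$ are then fixed. Each weighs at most $2^jbW/B$, and together they weigh at most $W$. Lemma 2.1 applies with
$$\sigma\le\frac{W\sqrt{2^jb/B}}{r_j}\le\frac{2^{-j/6}W}{\sqrt{Bb}},\qquad\eta=\delta2^{-j-1}.$$
Since $\ln(2r_j/\eta)\le(2j+2)\ln(2b/\delta)$, summing errors and failure probabilities over $j\ge1$ finishes the proof. ∎

### Proof of Lemma 3.2

Take $V=1$. Every block has $\lceil w\rceil\le2w$, so $t\le2N$.

**Error.** After each insertion, every entry satisfies
$$g(y)\le(t-\tau(y))/k.\tag{2}$$
This holds for new entries because the clock advances by at least $w$, and rule (1) preserves it.

Weight moves only to the right and never passes a surviving entry. The error at $q$ is therefore the weight that has moved from items at most $q$ to items greater than $q$. We show by induction on the insertions that this is at most $t/k$.

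If no entry exceeds $q$, the error is zero. Otherwise let $z$ be the first entry exceeding $q$. By induction, at most $\tau(z)/k$ weight crossed $q$ before $z$ was inserted. All weight that crossed later is now in $z$. By (2), the total is at most $t/k\le2N/k$.

**Bands.** If a birth time $\tau<t$ has band $\alpha$, the definition and the minimality of $\alpha$ give
$$2^{\alpha-1}<t-\tau<2^{\alpha+1},\qquad\lfloor\tau/2^\alpha\rfloor=\lfloor t/2^\alpha\rfloor-1.\tag{3}$$
In particular, there are $O(\log N)$ bands.

The band is nonincreasing in $\tau$ and nondecreasing in $t$. By (3), two birth times in band $\alpha$ agree on $\lfloor\tau/2^{\alpha'}\rfloor$ for all $\alpha'\ge\alpha$, so their bands stay equal forever. It follows that once $\mathrm{band}(\tau)\le\mathrm{band}(\tau')$ holds, it holds at all later times.

**Size.** Consider a time $t$ at which no deletion is possible, and fix $\alpha$. Call an entry, present or deleted, *recent* if its birth time now has band at most $\alpha$. Otherwise call it *old*. Call weight recent if it arrived in a recent entry. By (3), the total recent weight is less than $2^{\alpha+1}$.

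Whenever an old entry and a recent entry were both present, the old one had the strictly larger band, by the preceding paragraph. Hence recent entries only ever hold recent weight.

Let $y$ be a present entry of band $\alpha$. Let $z$ be the next entry of band at least $\alpha$, which exists for all but at most one $y$. Let $p$ be the previous such entry, or the start of the list if there is none. We claim that the entries in $(p,z]$ hold more than $2^{\alpha-1}/k$ recent weight.

The predecessor $y'$ of $z$ has band at most $\alpha$. Its segment lies in $(p,z)$ and consists of recent entries. Since (1) fails,
$$g(\mathrm{seg}(y'))+g(z)>(t-\tau(z))/k.\tag{4}$$
If $z$ has band $\alpha$, the claim follows from (3) and (4).

Suppose instead that $z$ is old, and hence born before $y$. We show that no old entry has lain between $y$ and $z$ since $y$ was inserted. No old entry is inserted with or after $y$. So, if the assertion fails, there is a leftmost old entry $v$ between them at the time $y$ was inserted. This $v$ was later deleted within some $\mathrm{seg}(v')$. At that moment, $y$ and all entries between $y$ and $v$ were recent. Their bands were smaller than $\mathrm{band}(v)\le\mathrm{band}(v')$. Thus $y$ belonged to the deleted segment, a contradiction.

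All weight gained by $z$ since the insertion of $y$ came from entries between them, and is therefore recent. Just before that insertion, (2) gave $g(z)\le(\tau(y)-\tau(z))/k$. Subtracting this from (4) leaves more than $(t-\tau(y))/k>2^{\alpha-1}/k$ recent weight. This proves the claim.

Each entry lies in at most two of the intervals $(p,z]$. So band $\alpha$ has at most $8k+1$ entries, and the list has $O(k\log N)$ entries.

**Time.** After the linear-time merge, scan from left to right with a stack. Each stacked entry records a prefix sum of weights and a pointer to the nearest earlier entry whose band is at least its own. These give its segment and the segment's weight in constant time.

For the next entry $z$, remove the top segment into $z$ as long as (1) holds. Then follow pointers from the top to find the pointer of $z$, and push $z$. No adjacent pair on the stack satisfies (1), because segments depend only on earlier entries and stacked weights do not change.

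Consider the chain of pointers starting at the top. Each segment removal or pointer step takes one element off this chain, and each push adds one. The scan is therefore linear. ∎

### Proof of Lemma 4.1

**Resources.** In each epoch, the blocks inserted into the GK list each weigh more than $V$, and together weigh at most $U=NV$. So Lemma 3.2 applies.

A list formed by merging at level $j$ weighs more than $V2^{-j}$. Hence any portion of the weight is pruned at most once at each level, and it visits levels in decreasing order of $j$. Since $\sum_jk_j=O(k)$, a call to Place costs $O(k)$ plus at most one GK insertion. Ending an epoch costs $O(k\log N)$, because the level sizes grow geometrically in the order of merging. The space is $O(k\log N)$.

**Error.** Merging does not change ranks, so the errors of the prunes and the GK lists add. Successive nonzero archive weights more than double, and so sum to at most $2W$. The archive prunes thus contribute at most $2W/k$, and the GK lists at most $4W/k$. The prunes immediately before GK insertions contribute at most $W/k$.

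It remains to treat the sampler and the levels, which we do over all epochs together. The routing of lists depends only on their total weights, which are not random. Also $V\le W/N$ throughout.

Each time the sampler starts empty, it collects a fixed group of blocks of total weight at most $2V/k^2$. The item it ends with is drawn from their union with probability proportional to weight. This is distributed as one application of $\mathrm{Prune}_1$, independently for different groups. Lemma 2.1 applies with $\sigma\le\sqrt2\,W/(k\sqrt N)$ and $\eta=\delta/4$.

For level $j$, condition on the sampler and on all levels of larger index. The lists pruned at level $j$ are then fixed. Each weighs at most $2^{-j}W/N$, and together they weigh at most $W$. Lemma 2.1 applies with
$$\sigma\le\frac{2^{-j/2}W}{k_j\sqrt N}\le\frac{2^{-j/6}W}{k\sqrt N},\qquad\eta=\delta2^{-j-3}.$$
The failure probabilities sum to at most $\delta/2$. The errors sum to $O\big(\frac Wk\sqrt{\ln(k/\delta)/N}\big)=O(W/k)$. ∎

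### Proof of Theorem 4.2

Whenever $B\ge k\log N$, Lemmas 3.1 and 4.1 bound the space by $c_0B$ for an absolute constant $c_0$. Put $h=1+(\ln\beta)/L$. For large constants $c_1$ and $c_2\ge2c_1$, choose:

- $k$, the least power of two that is at least $c_1/\varepsilon$;
- $N$, the least power of two that is at least $\ln(k/\delta)$;
- $B$, the largest power of two that is at most $s/c_0$;
- $b$, the least power of two that is at least $\min\{k,c_2\beta h\}$.

For large enough $C$, the assumption on $s$ gives $B\ge2k\log N$.

Reducing a batch, copying the structure and inserting the block take $B(\log b+O(1))$ ticks in total. Each update therefore performs $\log b+O(1)$ ticks. Since $h\le1+\log\beta\le\beta$, this gives both the time bound and the comparison bound. If $\delta\le1/\beta$, then $h\le2$.

For a fixed stream, the set of batches included in the queried structure is fixed. Apply Lemma 3.1 to them. Then condition on the resulting blocks and apply Lemma 4.1. Choose $c_1$ so that all terms of order $W/k$, together with an extra $2W/k$, sum to at most $\varepsilon W/2$. If $b=k$, the deterministic bound in Lemma 3.1 completes the proof.

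If $b<k$, then $\beta<k/c_2\le1/\varepsilon$, so $\beta\ge L/(\varepsilon^2s)$. Consequently
$$\frac{c_2\ln(\beta/\delta)}{\varepsilon^2s}\le c_2\beta h\le b\le2c_2\beta^2.$$
Using $s/B\le2c_0$ and $\ln(\beta/\delta)\ge1$, we obtain
$$\frac{\ln(2b/\delta)}{Bb}\le\frac{2c_0(2+\ln4c_2)}{c_2}\,\varepsilon^2.$$
For large $c_2$, the remaining error in Lemma 3.1 is at most $\varepsilon W/2$. The total failure probability is at most $\delta$. ∎

### Proof of Lemma 5.1

Fix the sketch's coins. The items are distinct almost surely, and comparisons of an item with itself can be ignored. The outcomes of a complete run therefore form a binary string $\omega$. The possible strings are prefix-free, so $\sum_\omega2^{-|\omega|}\le1$.

Let $f(y)=\mu/(1+\mu y)^2$ for $y\ge0$ and $f(y)=0$ otherwise. This is a probability density.

Fix $\omega$, and order the positions consistently with its outcomes. On the inputs producing $\omega$, each $y_i$ equals $x_i$ minus a fixed function of earlier variables. Extend these formulas to $\mathbb R^n$. Integrating in reverse order gives $\int_{\mathbb R^n}\prod_if(y_i)\,dx=1$. The integral over just the inputs producing $\omega$ is at most 1, and so
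$$\mathbb E\Big[2^{-T}\prod_if(y_i)\Big]\le\sum_\omega2^{-|\omega|}\le1.$$

Finally, for $0\le y\le1$,
$$\log(1+\mu y)\le1+\#\{0\le j<\lceil\log\mu\rceil:y>2^j/\mu\}.$$
Hence $\prod_if(y_i)\ge2^{n\log\mu-2n-2Y}$. ∎

### Proof of Lemma 5.2

Consider two grids of half-open cells of length $\lambda$, with offsets $0$ and $\lambda/2$. Every point lies in the upper half of its cell in one of the grids.

**Independent items.** Fix one grid. Reveal all the sketch's coins, all comparison outcomes in the prefix, and the cell of each item in the prefix. Call $i\in I$ *free* if it is not held, its cell has a nonnegative left endpoint, and no item found smaller in a comparison with $x_i$ lies in that cell. The revealed information determines which items are free.

Now reveal the values of all other items in the prefix. Comparisons between different cells put no further constraint on the free values. In a comparison within a cell, the larger item is not free. The remaining set of possible values is therefore a box.

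Thus the free items are conditionally independent. A free item in the cell $[a,a+\lambda)$ is uniform on $[a,u_i)$, for a revealed $u_i\le a+\lambda$. Call it *loose* if $u_i\ge a+\lambda/2$.

An item counted by $Z$ has $x_i\ge y_i>\lambda$, so it is free in both grids. It is loose in the grid in which it lies in an upper half. Each grid has at most $2/\lambda$ cells with left endpoint in $[0,1)$. Hence $Z\ge4M/\lambda$ implies that some cell of one of the grids has at least $M$ loose items.

**An uncertain rank.** Condition on revealed information for one grid under which a cell $[a,a+\lambda)$ has $M'\ge M$ loose items. Put $q=a+\lambda/4$. The sketch's answer at $q$ is determined, because all held values have been revealed.

The quantity $R(q)/w$ is a constant plus a sum of independent Bernoulli variables. The $M'$ variables belonging to this cell's loose items have means in $[\frac14,\frac12]$. A variable with such a mean $\pi$ can be generated as follows: with probability $\frac12$ use a fair coin, and otherwise use a coin of mean $2\pi-\frac12$. The number $F$ of variables taking the first option is $\mathrm{Bin}(M',\frac12)$. Correctness requires $R(q)/w$ to lie in a determined interval of length $2\Delta$.

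For (a), every atom of $\mathrm{Bin}(F,\frac12)$ has mass at most $(F+1)^{-1/2}$. Also $\mathbb E[1/(F+1)]\le2/M$. The conditional probability of correctness is therefore at most
$$(2\Delta+1)\sqrt{2/M}\le5\Delta/\sqrt M.$$
Summing over the two grids proves (a).

For (b), let $r$ be the largest even integer at most $M/2$, and let $d=\lfloor\Delta\rfloor+1$. Then $r\ge M/4$ and $d\le2\Delta\le r/8$. With probability at least $\frac12$ we have $F\ge r$. In that case, condition on everything except $r$ of the fair coins.

An interval of length $2\Delta$ misses at least one of the two tails at distance $d$ from the mean. Each tail has probability at least
$$\tfrac1{15}e^{-16d^2/r}\ge\tfrac1{15}e^{-256\Delta^2/M}\ge\tfrac1{15}\sqrt\delta.$$
So the sketch fails with conditional probability at least $\sqrt\delta/30$. Its overall failure probability is at most $\delta$. Each grid therefore has a cell with at least $M$ loose items with probability at most $30\sqrt\delta$, which proves (b). ∎

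### Proof of Theorem 5.3

**(a)** If $L<\varepsilon^2s$, then $\beta\le3$ and the claim is trivial. Otherwise $\beta\le3L/(\varepsilon^2s)$, and so
$$\varepsilon+\varepsilon^2s/L\le4/\beta.\tag{5}$$

Use $P$ phases of $s$ random items, with weight $2^{p-1}$ in phase $p$. Put $\mu=\beta$, $\ell=\lceil\log\beta\rceil\le P$ and $\lambda_j=2^j/\beta$. For an item $i$ of phase $p$ and $0\le j<\ell$, examine the pair $(i,j)$ at the end of phase $\min\{P,p+\lfloor j/4\rfloor\}$. We bound $Y$ according to whether the item is held at that moment.

At the end of any phase, at most $s$ items are held. At the end of a phase before the last, each held item is examined for at most four values of $j$. At the end of the last phase, it is examined for at most $\ell$ values. Held items therefore account for at most $4Ps+\ell s\le5n$ pairs.

For the other pairs, fix $p$ and $j$. At the time of examination, the total weight is at most $2s2^{j/4}$ times the weight of an item of phase $p$. Apply Lemma 5.2(b) with $I$ equal to phase $p$ and
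$$\lambda=\lambda_j,\qquad\Delta=2\varepsilon s2^{j/4},\qquad M=512(\Delta+\Delta^2/L).$$
By (5), $M=O(2^{j/2}s/\beta)$. Since $Z\le s$,
$$\mathbb E Z\le4M/\lambda_j+60\sqrt\delta\,s=O(2^{-j/2}s+\sqrt\delta\,s).$$
Summing over $p$ and $j$ gives $\mathbb EY=O(n(1+\sqrt\delta\log\beta))$.

Lemma 5.1 and Jensen's inequality give $\mathbb ET\ge n\log\beta-2n-2\mathbb EY$. Some fixed stream attains at least this average.

**(b)** We may assume that $\beta_0$ exceeds a large constant. Suppose each update makes at most $t$ comparisons. Use $n=s\lceil\log\beta_0\rceil$ random items of unit weight, and put
$$\mu=\frac1{\varepsilon^2n}=\frac{\beta_0}{\lceil\log\beta_0\rceil}\ge2.$$
The items held at the end contribute at most $s\lceil\log\mu\rceil\le n$ to $Y$.

For each $0\le j<\lceil\log\mu\rceil$, apply Lemma 5.2(a) to the whole stream with
$$\lambda=2^j/\mu,\qquad\Delta=\varepsilon n,\qquad M=256^2\Delta^22^{j/2}.$$
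Here $4M/\lambda=O(n2^{-j/2})$. The exceptional probabilities sum to at most $\frac{10}{256}\sum_{j\ge0}2^{-j/4}<\frac14$. The sketch is correct with probability at least $\frac12$, so $Y=O(n)$ with probability at least $\frac14$.

Lemma 5.1 now gives $\frac14\,2^{n\log\mu-O(n)-tn}\le1$. Hence $t\ge\log\mu-O(1)$, as required.

**(c)** We may assume that $\beta$ exceeds a large constant. If $\delta\le1/\log^2\beta$, use (a). Otherwise $L<2\ln\log\beta$. Then $\beta\le2+L\beta_0$ implies $\beta_0\ge\beta/\log\beta$, and (b) gives the claim. ∎

### Proof of Theorem 6.1

Choose $k$, $N$ and $B$ as in Theorem 4.2. Only the reduction of a batch changes.

Cut the batch at the multiples of $W_B/B$. This gives at most $2B$ pieces, each of weight at most $W_B/B$. Append each piece's index to its item to make the keys distinct. Double-length words can be simulated with constant slowdown.

Apply the splitting of [10] recursively for
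$$d=\Big\lceil\log\frac{\log2B}{\log(B/k)}\Big\rceil$$
rounds. This takes $O(Bd)$ time and $O(B)$ space. It produces ordered parts with at most $(2B)^{2^{-d}}\le B/k$ pieces each. Each part thus weighs at most $W_B/k$.

Replace every part by one of its items, carrying the part's total weight. The result is sorted. At most one part straddles any query, so ranks change by at most $W_B/k$. Applying $\mathrm{Prune}_k$ gives a block with total error at most $2W_B/k$. Lemma 4.1 then gives correctness.

Spreading the work as before costs $O(d)$ per update. We have $B/k\ge2$, $B/k=\Theta(\varepsilon s)$ and
$$\frac{\log2B}{\log(B/k)}=1+\frac{\log2k}{\log(B/k)},$$
which gives the stated time.

It remains to check the precision. Every list that is pruned has integer total weight, and is pruned to a power of two that is at most $k\le B$. All weights and pruning spacings are therefore multiples of $1/B$. Rounding a random offset up to a multiple of $1/B$ does not change the selected items, so a uniform random integer suffices. After clearing denominators, every weight and threshold has $O(\log(WsN))$ bits and fits in $O(1)$ words. ∎
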